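# Sharp Limits for Augmenting a Gaussian Sample with Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training sets are often enlarged by keeping the real examples and appending synthetic ones. We ask how many points can be appended before the result can be told apart from a genuine i.i.d. sample. For $n$ observations from a $d$-dimensional Gaussian with unknown mean, Axelrod, Garg, Sharan, and Valiant showed that this first becomes possible at $n\asymp d/\log d$, but the known bounds at that scale differ by polynomial factors. We determine the minimax error of appending $m$ points, up to $o(1)$, for all $n$ and $m$ as $d\to\infty$. One point can be appended once $n$ passes $d/(2\log d)$, and the growth beyond this threshold follows the detection boundary for sparse normal means. When $n\asymp d$, detecting the best augmentation is as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ with $\mu^2=\frac{m^2}{n}(e^{d/n}-1+d/n)$. We also find a second transition. For $d\ll n\ll d^{3/2}/\log d$, keeping the real data halves the number of points that can be added, while for $n\gg d^{3/2}/\log d$ it costs nothing.

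## 1 Introduction

When data are scarce, a common remedy is to generate more from the data at hand. The enlarged dataset is then passed to procedures designed for independent observations. It is therefore natural to ask when such a dataset behaves like a genuine sample of its size.

*Sample amplification* [2] makes this question precise. An amplifier receives $n$ draws from an unknown distribution and returns $n+m$ points. A verifier, who knows the distribution but not the input, tries to distinguish the output from $n+m$ fresh draws. For the model $\mathcal N(\theta,I_d)$, the optimal amplifier is known and adds on the order of $n/\sqrt d$ points [1, 2]. However, it moves every observation, so none of the original records survives.

Data augmentation keeps those records, and this makes the problem quite different. Proposition 1 of [2] shows that an amplifier returning a *superset* of its input cannot add a single point when $n$ is a small multiple of $d/\log d$. It also shows that order $n^{1/2-9c}$ points can be added when $n=d/(c\log d)$. This leaves open the location of the threshold, the correct exponent, and the cost of keeping the data at larger sample sizes. We answer all three questions.

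**The minimax error.** If $d/n\le\frac14\log n$, the optimal error has a Gaussian limit with an explicit parameter. Otherwise it equals, up to $o(1)$, the total variation distance in a sparse normal means problem. See Section 3.2.

**The threshold and the exponent.** Let $n=d/(c\log d)$. The number of points that can be added is $n^{(1-c)/2+o(1)}$ for $c\le1/2$ and $n^{(1-\sqrt{c/2})^2+o(1)}$ for $1/2\le c<2$. It is zero for $c>2$. See Section 4.1.

**The cost of keeping the data.** Drawing independent points from the fitted Gaussian is optimal as long as $n\ll d^{3/2}/\log d$. Beyond that scale, negatively correlated synthetic points do twice as well and match the unrestricted optimum. See Section 4.2.

Section 2 gives the definitions. Section 3 presents the amplifier and the main theorems, Section 4 draws their consequences, and Section 5 lists remaining questions. Proofs are in the appendices.

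### 1.1 Related Work

The closest work is [2]. Its superset amplifier shuffles draws from a fitted Gaussian into the data. Its lower bound, like ours, uses a diffuse prior and inner products with the error of the sample mean. Axelrod et al. [1] solved the unrestricted Gaussian problem exactly. They also bounded the error of shuffling by the $\chi^2$ risk of an estimate built from half of the data. For Gaussians, their bound raises the achievable exponent to $1/2-c$ and gives the correct order when $n\ge d$. We know of no superset lower bound beyond that of [2]. Recent papers apply sample amplification to probability estimation [8] and relate it to quantum cloning [4].

We describe testing problems by the trade-off functions of Dong, Roth, and Su [6], and use the $\chi^2$ functional on them from Bu et al. [5]. The sparse detection boundary is due to Ingster [11] and Donoho and Jin [7]. Our contribution there is to show that it governs *every* superset amplifier. Identifying a limit experiment by matching a second moment is familiar from small subgraph conditioning [12]. Our truncation in Appendix B.3 adapts the conditioned second moment method for spiked models [3, 13].

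## 2 Preliminaries

### 2.1 Superset Amplification

Throughout, $d\to\infty$ and the integers $n,m\ge1$ depend on $d$ arbitrarily. Logarithms are natural, and $\Phi$ is the standard normal distribution function. We write
$$N=n+m,\qquad p=\frac mN,\qquad q=\frac mn,\qquad \tau=\frac dn,\qquad a=\sqrt\tau .$$
Let $P_\theta=\mathcal N(\theta,I_d)^{\otimes N}$. Any known nonsingular covariance reduces to this case by a linear map.

**Definition 2.1** ([2]). A *superset amplifier* is a randomized map from $n$ points to a list of $N$ points that contains all $n$ inputs. Let $Q_\theta$ be the law of its output when the inputs are i.i.d. $\mathcal N(\theta,I_d)$. The minimax error is
$$\varepsilon^+(n,m,d)=\inf\ \sup_{\theta\in\mathbb R^d}\mathrm{TV}(P_\theta,Q_\theta),$$
where the infimum is over superset amplifiers.

Without the superset requirement, the minimax error is exactly [1]
$$\varepsilon^*(n,m,d)=\mathrm{TV}\big(\mathcal N(0,I_d/n),\,\mathcal N(0,I_d/N)\big).\tag{1}$$

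### 2.2 Trade-off Functions

The *trade-off function* $T(P,Q)(\alpha)$ is the least type II error among level-$\alpha$ tests of $P$ against $Q$ [6]. It satisfies $\mathrm{TV}(P,Q)=\max_\alpha\{1-\alpha-T(P,Q)(\alpha)\}$. Testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ gives $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$, with total variation distance $2\Phi(\mu/2)-1$.

Suppose $Q\ll P$ and $f=T(P,Q)$. By the Neyman–Pearson lemma, $-f'$ is the decreasing rearrangement of $dQ/dP$. This gives the following identities, used in [5]:
$$\int_0^1 (f')^2=1+\chi^2(Q\|P),\qquad \int_0^1 (G_\mu')^2=e^{\mu^2}.\tag{2}$$
With them, a one-sided bound on $f$ and a second moment bound together determine $f$.

**Lemma 2.2.** *Let $0<\mu_0<\infty$. Suppose a sequence of pairs $Q\ll P$ satisfies*
$$\limsup T(P,Q)(\alpha)\le G_{\mu_0}(\alpha)\ \text{ for all }\alpha\in(0,1),\qquad \limsup\chi^2(Q\|P)\le e^{\mu_0^2}-1.$$
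*Then $T(P,Q)\to G_{\mu_0}$ uniformly.*

## 3 The Amplifier and Its Analysis

### 3.1 Augmentation with a Shrunken Mean

A single family of amplifiers suffices in all regimes.

> **Algorithm 1** (`Augment`)
>
> **Input:** points $X_1,\dots,X_n$ with mean $\bar X$, and a parameter $v\in(0,1]$.
>
> 1. Draw independent $Z_1,\dots,Z_m\sim\mathcal N(0,I_d)$, with mean $\bar Z$.
> 2. Set $Y_j=\bar X+(Z_j-\bar Z)+\sqrt v\,\bar Z$.
>
> **Output:** $X_1,\dots,X_n,Y_1,\dots,Y_m$ in uniformly random order.

For $v=1$, the new points are independent draws from $\mathcal N(\bar X,I_d)$.

The output differs from a genuine sample in two visible ways. First, in the direction of the error of the output mean, the synthetic points lie about $\sqrt\tau$ further out than the real ones. Second, the variance of the output mean is too large by a factor of about $1+(1+v)p$.

A smaller $v$ weakens the second effect, but it plants $m$ points whose residuals have an unusually short sum. In genuine data, a given set of $m$ points has so short a sum with probability about $e^{-dI(v)}$, where
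$$I(v)=\tfrac12(v-1-\log v).$$
There are about $e^{m\log(1/p)}$ such sets. We therefore define $\kappa>0$ and $v_\kappa\in(0,1)$ by
$$\kappa=\frac md\log\frac1p,\qquad I(v_\kappa)=\kappa .$$
Thus $v_\kappa\to1$ as $\kappa\to0$, and $v_\kappa\to0$ as $\kappa\to\infty$.

### 3.2 Comparison with Arbitrary Amplifiers

A general amplifier may choose its new points as any function of the data. The next two theorems show that this freedom gives no asymptotic advantage over Algorithm 1. Together they cover all sequences $(n,m)$.

**Theorem 1** (Gaussian regime). *Suppose $\tau\le\frac14\log n$. Then*
$$\varepsilon^+(n,m,d)=2\Phi(\mu/2)-1+o(1),\qquad \mu^2=\frac{m^2}{n}\Big(e^\tau-1-\tau+\frac{(1+v_\kappa)^2}{2}\,\tau\Big).$$
*Algorithm 1 attains this error for a suitable $v$, and $v=1$ suffices if $\kappa\to0$.*

For the second theorem, let $\mathbf 1_J$ be the indicator vector of $J\subseteq[N]$, and define
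$$\mathrm{Sp}(N,m,a)=\mathrm{TV}\Big(\mathcal N(0,I_N),\ \binom Nm^{-1}\sum_{|J|=m}\mathcal N(a\mathbf 1_J,I_N)\Big).$$

**Theorem 2** (Sparse regime). *Suppose $\tau\ge c\log n$ for a constant $c>0$. Then*
$$\varepsilon^+(n,m,d)=\mathrm{Sp}(N,m,\sqrt\tau)+o(1).$$
*Algorithm 1 with $v=1$ attains this error.*

The main difficulty is the lower bound, because an amplifier can correlate its new points with the old ones. We handle this by an entropy argument. If the centered output looks genuine, then revealing which rows are synthetic conveys only about $\log\binom Nm\approx\kappa d$ nats about it. The verifier projects the output onto a direction that the amplifier can barely predict. A random direction receives only a $1/d$ share of this information, which is negligible when $\kappa\to0$.

## 4 Results on the Number of Added Points

Fix a tolerance $\delta\in(0,1)$ and put $\mu_\delta=2\Phi^{-1}(\frac{1+\delta}2)$. Let $m^+$ be the largest $m$ with $\varepsilon^+\le\delta$, or $0$ if there is none. Define $m^*$ likewise from $\varepsilon^*$. By (1) and the central limit theorem for $\chi^2_d$, we have $m^*\sim\mu_\delta\, n\sqrt{2/d}$ whenever $n\gg\sqrt d$.

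### 4.1 Near the Threshold

**Corollary 4.1.**

*(a) For every sequence $n$, $\ \varepsilon^+(n,1,d)=\Phi\big(\sqrt{d/n}-\sqrt{2\log n}\big)+o(1)$.*

*(b) If $n\le d/(c\log d)$ with $c>2$, then $m^+=0$ for large $d$.*

*(c) If $n\sim d/(c\log d)$ with $0<c<2$, then $m^+=n^{\gamma(c)+o(1)}$, where*
$$\gamma(c)=\begin{cases}(1-c)/2,& c\le 1/2,\\ (1-\sqrt{c/2})^2,& c\ge1/2.\end{cases}$$

In particular, polynomially many points can be added for $1/2\le c<2$, where the earlier bounds give no polynomial gain.

### 4.2 Larger Samples

**Corollary 4.2.**

*(a) If $n\ge5d/\log d$ and $n\ll d^{3/2}/\log d$, then*
$$m^+\sim\mu_\delta\sqrt{\frac{n}{e^\tau-1+\tau}} .$$
*If in addition $n\gg d$, then $m^+/m^*\to1/2$.*

*(b) If $n\sim c\,d^{3/2}/\log d$ with $c>0$, then $m^+/m^*\to1/(1+v)$, where $v\in(0,1)$ is the unique solution of*
$$(1+v)(v-1-\log v)=\sqrt2\,\mu_\delta c .$$

*(c) If $n\gg d^{3/2}/\log d$, then $m^+/m^*\to1$.*

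For example, take $n=d$ and the tolerance $\delta=1/3$ of [2]. Asymptotically, $0.52\sqrt n$ points can be appended, compared with $1.22\sqrt n$ if the data may be altered.

## 5 Discussion

We have determined the asymptotic minimax error of augmenting a Gaussian sample while keeping it intact. The cost of keeping the data persists well past $n\asymp d$, where the distribution becomes learnable, and disappears only when $n\gg d^{3/2}/\log d$.

Three questions remain. Our results are asymptotic, and explicit error terms would be useful. Ruling out $v<v_\kappa$ amounts to a search over all $m$-subsets, so the factor $1/2$ may not hold against efficient verifiers. Finally, one could interpolate between the superset and unrestricted problems by letting the amplifier alter a limited number of records.

## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024. arXiv:2201.04315.

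[2] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020. arXiv:1904.12053.

[3] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 2018.

[4] N. Bansal, M. C. Caro, and G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.

[5] Z. Bu, J. Dong, Q. Long, and W. J. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.

[6] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

[7] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

[8] V. Feldman, S. Kale, M. Majid, and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

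[9] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[11] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

[12] S. Janson. Random regular graphs: Asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 1995.

[13] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 2018.

## A Omitted Details in Section 2

*Proof of Lemma 2.2.* Write $f=T(P,Q)$ and $G=G_{\mu_0}$. By (2) and Cauchy–Schwarz, $|f(\alpha)-G(\alpha)|=O(\sqrt\alpha)$. Also $|G'(\alpha)|=\alpha^{-o(1)}$ as $\alpha\to0$, and $f(1)=G(1)=0$. Integration by parts therefore has no boundary terms, and gives
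$$\int_0^1(f'-G')^2=\int_0^1(f')^2-\int_0^1(G')^2+2\int_0^1G''\,(f-G).$$
By (2), the difference of the first two integrals on the right has nonpositive limit superior. The last integrand is at most $G''\,(1-\alpha-G)$, which is nonnegative and has integral $e^{\mu_0^2}-1$. By the reverse Fatou lemma, the last integral also has nonpositive limit superior. Hence $f'\to G'$ in $L^2$, and $f\to G$ uniformly. ∎

## B Omitted Details in Section 3

By passing to subsequences, we assume throughout that $\tau$, $\kappa$, $\mu$ and $q\sqrt d$ converge in $[0,\infty]$. Write
$$\nu=\lim q\sqrt d,\qquad \mu_0=\lim\mu .$$
If $\nu<\infty$, then $p=O(d^{-1/2})$ and $N\sim n\to\infty$. If also $\lim\tau>0$, then $m=O(\sqrt n)$ and $n=O(d)$, so $\kappa\to0$.

### B.1 Proof of Theorems 1 and 2

Arrange the $N$ points as the rows of a matrix $W$, with mean $\bar W$. Let $\Pi=I_N-\mathbf 1\mathbf 1^\top/N$, and for $|J|=m$ define
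$$R=\Pi W,\qquad u=\sqrt N(\bar W-\theta),\qquad b_J=\frac{\Pi\mathbf 1_J}{\sqrt{m(1-p)}},\qquad w_J=R^\top b_J .$$
Here $b_J$ is a unit vector. Given $\theta$, the pair $(R,u)$ determines $W$.

Under $P_\theta$, the columns of $R$ are i.i.d. $\mathcal N(0,\Pi)$, and $u\sim\mathcal N(0,I_d)$ is independent of $R$. Let $\rho$ be this law of $R$, and let $P$ be this law of $(R,u)$.

Now suppose the rows outside $J$ are the amplifier's inputs. Summing the corresponding rows of $R$ gives $n(\bar X-\bar W)=-\sqrt{m(1-p)}\,w_J$. With $g=\sqrt n(\bar X-\theta)$, this becomes
$$u=\frac{g+\sqrt p\,w_J}{\sqrt{1-p}}.\tag{3}$$
For any law $\pi$ of $(R,J)$, let $Q_\pi$ be the law of $(R,u)$ obtained from (3) when $g\sim\mathcal N(0,I_d)$ is independent of $(R,J)$.

In Algorithm 1, $(R,J)$ is independent of $\bar X$. Its testing problem is therefore of the form $(P,Q_\pi)$, with the same $\pi$ for every $\theta$. We call this alternative $Q^v$. General amplifiers reduce to the same form.

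**Lemma B.1.** $\varepsilon^+\ge\inf_\pi\mathrm{TV}(P,Q_\pi)$.

*Proof.* Fix an amplifier and $n,m,d$. Draw $\theta\sim\mathcal N(0,\lambda I_d)$ and put $r=n\lambda/(1+n\lambda)$. Given the input and the output,
$$g\sim\mathcal N\big((1-r)\sqrt n\bar X,\ rI_d\big),\qquad \mathbb E\|(1-r)\sqrt n\bar X\|^2=(1-r)d .$$
As $\lambda\to\infty$, the total variation distance between the law of $(R,J,g)$ and $\mathrm{Law}(R,J)\otimes\mathcal N(0,I_d)$ thus tends to zero. By convexity, $\sup_\theta\mathrm{TV}(P_\theta,Q_\theta)$ is at least the distance between the two prior-averaged laws of $(R,u)$. ∎

The theorems follow from two propositions, proved in Sections B.2 and B.3.

**Proposition B.2.** *For every sequence of laws $\pi$:*

*(a) If $\nu=\infty$, then $\mathrm{TV}(P,Q_\pi)\to1$.*

*(b) If $\nu<\infty$, $\tau\le\frac14\log n$ and $\mu_0>0$, then $\limsup T(P,Q_\pi)\le G_{\mu_0}$ on $(0,1)$, where $G_\infty=0$.*

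*(c) If $\nu<\infty$ and $\tau\ge c\log n$, then $\mathrm{TV}(P,Q_\pi)\ge\mathrm{Sp}(N,m,a)-o(1)$.*

**Proposition B.3.**

*(a) If $\tau\le\frac14\log n$ and $\frac{m^2}n(e^\tau-1+\tau)\to s<\infty$, then $\limsup\chi^2(Q^1\|P)\le e^s-1$.*

*(b) Let $\tau\to0$ and $0<\nu<\infty$, and fix $v\in(0,1)$ with $I(v)<\lim\kappa$. Then there is $\tilde Q\ll P$ with $\mathrm{TV}(\tilde Q,Q^v)\to0$ and $\limsup\chi^2(\tilde Q\|P)\le e^{(1+v)^2\nu^2/2}-1$.*

*(c) If $\nu=0$, then $\mathrm{TV}(P,Q^1)\le\mathrm{Sp}(N,m,a)+o(1)$.*

*Proof of Theorem 1.* Note that $\mu^2\ge q^2d/2$. The lower bound follows from Lemma B.1 and Proposition B.2(a),(b).

The upper bound is trivial if $\mu_0=\infty$. If $\mu_0=0$, it follows from Proposition B.3(a), because $\frac{m^2}n(e^\tau-1+\tau)\le4\mu^2$.

Let $0<\mu_0<\infty$, so that $\nu<\infty$. If $\kappa\to0$, then Propositions B.2(b) and B.3(a) verify the hypotheses of Lemma 2.2. Hence $T(P,Q^1)\to G_{\mu_0}$.

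If $\lim\kappa>0$, then $\tau\to0$ and $\mu_0=(1+v_0)\nu/\sqrt2$, where $v_0=\lim v_\kappa<1$. Fix $v\in(v_0,1)$. Under $Q^v$ we have $u\sim\mathcal N(0,(1+q+pv)I_d)$. The statistic $(\|u\|^2-d)/\sqrt{2d}$ therefore tends to $\mathcal N(0,1)$ under $P$ and to $\mathcal N((1+v)\nu/\sqrt2,1)$ under $Q^v$. The latter limit also holds under the law $\tilde Q$ of Proposition B.3(b). Lemma 2.2 applied to $\tilde Q$ gives
$$\mathrm{TV}(P,Q^v)\to2\Phi\Big(\frac{(1+v)\nu}{2\sqrt2}\Big)-1.$$
Now let $v\downarrow v_0$. ∎

*Proof of Theorem 2.* The lower bound follows from Lemma B.1 and Proposition B.2(a),(c). If $\nu=0$, the upper bound is Proposition B.3(c).

Suppose $\nu>0$. Since $\tau\to\infty$, we have $m\tau\gg\sqrt N$. In the sparse problem, the alternative raises the mean of the squared norm by $m\tau$, and its standard deviation is $O(\sqrt{N+m\tau})$. Thus $\mathrm{Sp}\to1$, and the upper bound is trivial. ∎

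### B.2 Tests Against Arbitrary Amplifiers

Put
$$H=\log\binom Nm+2\log\log d .$$
If $\nu<\infty$, then for large $d$,
$$H\sim\kappa d,\qquad \max(m,\log N)\le H=O(m\log N).$$
Call $\pi$ *spread* if $J$ is deterministic and the law of $R$ has density at most $e^H$ with respect to $\rho$. For a spread law, we drop the subscript from $b_J$ and $w_J$. We write $\Pi'=\Pi-bb^\top$, which is the projection onto $\{\mathbf 1,\mathbf 1_J\}^\perp$.

We use two lemmas, proved at the end of this section.

**Lemma B.4.** *Suppose a test has level $\alpha$ under $P$ and type II error at most $\beta$ against every spread alternative. Then for every $\pi$,*
$$T(P,Q_\pi)(\alpha+1/\log d)\le\beta+1/\log d .$$

**Lemma B.5.** *Suppose $\nu<\infty$, $\lim\tau>0$ and $pd\to\infty$. Under any sequence of spread alternatives, $x=Ru/\|u\|$ can be written as*
$$x=a'(\mathbf 1_J-p\mathbf 1)+\omega z+\sqrt{1-\omega^2}\,y,\qquad a'(\mathbf 1_J-p\mathbf 1)=\omega\|w\|\,b.$$
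*Here $a'$ and $\omega$ are functions of $(w,g)$, and $z$ and $y$ lie in the range of $\Pi'$. Moreover:*

*(i) $\|w\|^2=d+O_P(\sqrt{dH})$, $\ \omega^2=p(1+o_P(1))$, and $a'=a+O_P(m^{-1/2}+\sqrt{H/N})$.*

*(ii) With probability tending to one,*
$$\|z\|^2=N+O(\sqrt{NH}),\qquad \|z\|_3^3=O(N),\qquad \|z\|_\infty^2+\sum_{j\in J}z_j^2=O(H).$$

*(iii) The law of $(w,g,z,y)$ is within $o(1)$ of $\mathrm{Law}(w,g,z)\otimes\mathcal N(0,\Pi')$ in total variation.*

*(iv) If $pH\to0$, the law of $(w,g,\Pi'x)$ is within $o(1)$ of $\mathrm{Law}(w,g)\otimes\mathcal N(0,\Pi')$.*

*Proof of Proposition B.2(a).* By (3), $\|u\|^2$ is stochastically at least $(1+q)\chi_d^2$ under $Q_\pi$. Under $P$ it is $\chi_d^2$. These laws separate when $q\sqrt d\to\infty$. ∎

For parts (b) and (c), Lemma B.4 reduces the task to analyzing one test against an arbitrary sequence of spread alternatives.

*Proof of Proposition B.2(b).* Let $S_2=(\|u\|^2-d)/\sqrt{2d}$, which tends to $\mathcal N(0,1)$ under $P$.

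**The case $\tau\to0$.** Here $\mu_0=(1+v_0)\nu/\sqrt2$ with $v_0=\lim v_\kappa$. For $0<v<v_0$, the Chernoff bound for $\chi_d^2$ gives
$$\pi(\|w\|^2<vd)\le e^{H-dI(v)}\to0 .$$
If $v_0=0$, take $v=0$. Given $w$, the variable $\|g+\sqrt p\,w\|^2$ is stochastically increasing in $\|w\|$. By (3), $S_2$ is therefore asymptotically at least $\mathcal N((1+v)\nu/\sqrt2,1)$ in stochastic order. Reject for large $S_2$, and let $v$ tend to $v_0$.

**The case $\lim\tau>0$.** Since $\mu_0>0$ and $e^\tau\le n^{1/4}$, we have $m\gtrsim N^{3/8}$. In particular, Lemma B.5 applies. Define
$$L_s(t)=e^{st-s^2/2},\qquad \varphi(t)=L_a(t)-1-at,\qquad \sigma^2=e^\tau-1-\tau\asymp e^\tau,$$
$$S_1=\frac1{\sigma\sqrt N}\sum_{i=1}^N\big(L_a(x_i)-1\big).$$
Let $\xi\sim\mathcal N(0,I_N)$. Each $\varphi(\xi_i)$ has mean zero, variance $\sigma^2$ and third absolute moment $O(e^{3\tau})$. Since $e^{3\tau/2}/\sqrt N\to0$, Lyapunov's theorem applies to sums of $n$ or $N$ of these variables.

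Under $P$, the vector $x$ is independent of $u$ and is distributed as $\xi-\bar\xi\mathbf 1$. Therefore
$$\sum_iL_a(x_i)\overset{d}{=}e^{-a\bar\xi}\Big(N(1+a\bar\xi)+\sum_i\varphi(\xi_i)\Big)=N+\sum_i\varphi(\xi_i)+o_P(\sigma\sqrt N).$$
Hence $(S_1,S_2)\to\mathcal N(0,I_2)$ under $P$.

Under the alternative, Lemma B.5(iii) lets us take $y=\Pi'\xi$ with $\xi$ independent of $(w,g,z)$. That is, $y$ is $\xi$ with its mean $\bar\xi_J$ subtracted on $J$ and its mean $\bar\xi_{J^c}$ subtracted on $J^c$. Put
$$\tilde a=a\sqrt{1-\omega^2},\qquad M_i=L_{a\omega}(z_i).$$
Then
$$L_a(x_i)=M_i\,L_{\tilde a}(\xi_i)\times\begin{cases}e^{-aa'p-\tilde a\bar\xi_{J^c}},& i\notin J,\\ e^{aa'(1-p)-\tilde a\bar\xi_J},& i\in J.\end{cases}\tag{4}$$

Work on the event that $\omega^2\le2p$ and the bounds in (ii) hold. We have $\tau p\le N^{-1/2+o(1)}$ and $\tau pH=O(dp^2\log N)=O(\log N)$. It follows that $e^{|a\omega|\|z\|_\infty}=N^{o(1)}$. Taylor's theorem then gives
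$$|M_i-1|\le N^{o(1)}\sqrt{\tau p}\,(1+|z_i|),$$
$$\Big|M_i-1-a\omega z_i-\tfrac12a^2\omega^2(z_i^2-1)\Big|\le N^{o(1)}(\tau p)^{3/2}(1+|z_i|^3).$$
Using (ii) and $\sum_{i\notin J}z_i=0$, we obtain
$$\sum_{i\notin J}M_i=n+o(\sqrt N),\qquad\sum_{i\notin J}(M_i-1)^2\le N^{1/2+o(1)},\qquad\sum_{j\in J}(M_j-1)^2\le N^{o(1)}.\tag{5}$$

*The real rows.* We have
$$\mathbb E_\xi\big(L_{\tilde a}(\xi_i)-L_a(\xi_i)\big)^2=e^{\tilde a^2}-2e^{a\tilde a}+e^{a^2}\le e^\tau\tau\omega^2.$$
Together with (5), this shows that $\sum_{i\notin J}(M_iL_{\tilde a}(\xi_i)-L_a(\xi_i))$ has conditional mean $o(\sqrt N)$ and conditional variance at most $e^\tau N^{1/2+o(1)}$. Hence
$$\sum_{i\notin J}M_iL_{\tilde a}(\xi_i)=n(1+a\bar\xi_{J^c})+\sum_{i\notin J}\varphi(\xi_i)+o_P(\sigma\sqrt N).$$
The first exponent in (4) is $O_P(N^{-1/2+o(1)})$. When we expand the exponential, the terms linear in $\bar\xi_{J^c}$ cancel up to $n(a-\tilde a)\bar\xi_{J^c}=O_P(1)$. Also $naa'p=m\tau(1+o_P(1))$. Thus
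$$\sum_{i\notin J}(L_a(x_i)-1)=\sum_{i\notin J}\varphi(\xi_i)-m\tau(1+o_P(1))+o_P(\sigma\sqrt N).\tag{6}$$

*The synthetic rows.* By (i), the second exponential in (4) is $e^\tau(1+o_P(1))$. By (5), the sum $\sum_{j\in J}M_jL_{\tilde a}(\xi_j)$ has conditional mean $m(1+o(1))$ and conditional variance $O(me^\tau)=o(m^2)$. Thus
$$\sum_{j\in J}(L_a(x_j)-1)=m(e^\tau-1)+o_P(me^\tau).\tag{7}$$

Let $\mu_1=m\sigma/\sqrt n$ and $\mu_2=q\sqrt{2d}$. Equations (6) and (7) give the first formula below, and (3) with (i) gives the second:
$$S_1=\frac{\sum_{i\notin J}\varphi(\xi_i)}{\sigma\sqrt N}+\mu_1(1+o_P(1))+o_P(1),\qquad S_2=\frac{\|g\|^2-d}{\sqrt{2d}}+\mu_2+o_P(1).$$
The two leading terms are independent and asymptotically standard normal. Since $\kappa\to0$, we have $\mu_1^2+\mu_2^2\sim\mu^2$. Rejecting for large $\mu_1S_1+\mu_2S_2$ therefore achieves $G_{\mu_0}$ in the limit. ∎

*Proof of Proposition B.2(c).* Here $\tau\to\infty$, so $N=o(d)$ and Lemma B.5 applies.

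**The case $\nu>0$.** Under $P$, $\|x\|^2\sim\chi^2_{N-1}$. Under the alternative, $\|x\|^2=\omega^2\|w\|^2+\|\Pi'x\|^2$. After the replacement in (iii), the last term is conditionally at least $(1-\omega^2)\chi^2_{N-2}$ in stochastic order. Hence
$$\|x\|^2-N\ge pd(1-o_P(1))-O_P(m+\sqrt N).$$
Since $pd\asymp\sqrt d\gg m+\sqrt N$, both errors of a test based on $\|x\|^2$ tend to zero.

**The case $\nu=0$.** Now $pH=O(q^2d\,(\log n)/\tau)\to0$. The verifier draws $\zeta\sim\mathcal N(0,1)$ and forms
$$\tilde x=\frac{Ru}{\sqrt d}+\frac{\zeta\mathbf 1}{\sqrt N}.$$
Under both hypotheses, $\|u\|^2/d=1+O_P(d^{-1/2})=1+o_P(N^{-1/2})$. Rescaling a centered Gaussian vector of dimension at most $N$ by such an independent factor changes its law by $o(1)$. So under $P$, the law of $\tilde x$ is within $o(1)$ of $\mathcal N(0,I_N)$.

Under the alternative, the same observation and (iv) let us replace $\Pi'\tilde x$ by an $\mathcal N(0,\Pi')$ vector independent of $(w,g)$. The component of $\tilde x$ along $b$ is $\langle w,u\rangle/\sqrt d$. Given $w$, it is Gaussian with variance $1+o_P(1)$ and mean
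$$\frac{\sqrt p\,\|w\|^2}{\sqrt{d(1-p)}}=\sqrt{pd}+O_P(\sqrt{pH})+o_P(1).$$
Finally, $\sqrt{pd}\,b=a\mathbf 1_J-ap\mathbf 1$ and $\|ap\mathbf 1\|\sim p\sqrt d\to0$. So the law of $\tilde x$ is within $o(1)$ of $\mathcal N(a\mathbf 1_J,I_N)$.

Apply to $\tilde x$ the likelihood ratio test that attains $\mathrm{Sp}(N,m,a)$. It is permutation invariant, so its power is the same for every $J$. ∎

*Proof of Lemma B.4.* Let $B$ be the set where the $R$-marginal of $\pi$ has density greater than $\log d$ with respect to $\rho$, including a $\rho$-null set carrying any singular part. Then $\rho(B)\le1/\log d$. Modify the test so that it also rejects on $B$.

Consider the events $\{R\notin B,\ J=J_0\}$. Those with probability below $(\binom Nm\log d)^{-1}$ have total probability at most $1/\log d$. Conditioned on any other one, $R$ has density at most $\binom Nm(\log d)^2=e^H$, so the alternative is spread. ∎

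*Proof of Lemma B.5.* Write $R=bw^\top+R'$ with $R'=\Pi'R$. Under $\rho$, the vector $w\sim\mathcal N(0,I_d)$ is independent of $R'$, whose columns are i.i.d. $\mathcal N(0,\Pi')$.

Let $\hat w=w/\|w\|$, and let $e$ be the direction of the component of $g$ orthogonal to $w$. By (3),
$$\frac u{\|u\|}=\omega\hat w+\sqrt{1-\omega^2}\,e,\qquad \omega=\frac{\langle g,\hat w\rangle+\sqrt p\,\|w\|}{\|g+\sqrt p\,w\|}.$$
The decomposition holds with $z=R'\hat w$, $y=R'e$ and $a'=\omega\|w\|/\sqrt{m(1-p)}$.

*Parts (i) and (ii).* Under $\rho$, $z\sim\mathcal N(0,\Pi')$. Each of $\|w\|$, $\|z\|$, $\|z\|_3$, $\|z\|_\infty$ and $(\sum_Jz_j^2)^{1/2}$ is thus distributed as a 1-Lipschitz function of a standard Gaussian vector. It deviates from its mean by more than $2\sqrt H$ with probability at most $2e^{-2H}$. Under a spread law, this probability is at most $2e^{-H}\to0$.

Since $\max(m,\log N)\le H=O(\sqrt N\log N)$, this proves (ii) and the bound on $\|w\|$. Next, $\|g+\sqrt p\,w\|^2=d+O_P(\sqrt d)$, so
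$$\omega\|w\|=\sqrt{pd}+O_P(1+\sqrt{pH}).$$
The rest of (i) follows because $pd\to\infty$, $H=o(d)$ and $a^2=pd/(m(1-p))$.

*Part (iii).* Given $R$, choose a uniformly random orthonormal basis $e_1,\dots,e_{d-1}$ of $w^\perp$. Under $\rho$, conditionally on $w$, $z$ and the basis, the vectors $R'e_k$ are i.i.d. $\mathcal N(0,\Pi')$.

A spread law has relative entropy at most $H$ with respect to $\rho$. The chain rule, together with superadditivity of relative entropy against a product measure, gives
$$\sum_{k=1}^{d-1}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(R'e_k\mid w,z,e_k)\,\big\|\,\mathcal N(0,\Pi')\big)\le H.$$
Given $R$, the direction $e$ has the same law as each $e_k$. So the corresponding term for $y=R'e$ is at most $H/(d-1)$. The rest of $g$ consists of $\langle g,\hat w\rangle$ and the length of its orthogonal component, and these are independent of $(R,e)$. Pinsker's inequality now proves (iii).

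*Part (iv).* The Gaussian logarithmic Sobolev inequality [9] has the following standard consequence. If $y\sim\mathcal N(0,\Pi')$ is independent of $z$, then
$$\mathrm{KL}\big(\omega z+\sqrt{1-\omega^2}\,y\,\big\|\,\mathcal N(0,\Pi')\big)\le\omega^2\,\mathrm{KL}\big(z\,\big\|\,\mathcal N(0,\Pi')\big).$$
Make the replacement in (iii), and apply this conditionally on $(w,g)$ on the event $\omega^2\le2p$. Since $g$ is independent of $R$, the chain rule bounds the expected conditional divergence of $z$ by $H$. The resulting bound $2pH\to0$ and Pinsker's inequality prove (iv). ∎

### B.3 The Error of Algorithm 1

We have $Q^v=\mathbb E_JQ_J$, where $J$ is a uniform $m$-subset and $Q_J$ is the law when the synthetic rows are at $J$. Take $\theta=0$. Under $Q_J$, the columns of $W$ are i.i.d. $\mathcal N(0,I_N+B_J)$, where $B_J$ vanishes on $\{\mathbf 1,b_J\}^\perp$. In the basis $(\mathbf 1/\sqrt N,b_J)$,
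$$B_J=\begin{pmatrix}A&C\\C&-D\end{pmatrix},\qquad A=q+pv,\quad C=v\sqrt{p(1-p)},\quad D=1-(1-p)v.$$
This follows from (3) and $w_J=\sqrt{(1-p)vm}\,\bar Z$. Direct calculation gives $AD+C^2=q$.

Let $\ell_J=dQ_J/dP$. For independent $J$ and $J'$, put
$$K=|J\cap J'|,\qquad t=\langle b_J,b_{J'}\rangle=\frac{K-mp}{m(1-p)}\in[-q,1].$$
For small $p$ we have $B_J\prec I$, and a Gaussian integral gives $\mathbb E_P[\ell_J\ell_{J'}]=\det(I-B_JB_{J'})^{-d/2}$.

Let $F$ be the $2\times2$ matrix above multiplied by $\mathrm{diag}(1,t)$. The determinant equals $\det(I-F^2)=(1+\det F)^2-(\operatorname{tr}F)^2$. Therefore
$$\mathbb E_P[\ell_J\ell_{J'}]=\Delta(t)^{-d/2},\qquad \Delta(t)=(1-qt)^2-(A-Dt)^2.\tag{8}$$
By Hoeffding's comparison [10], $K$ is dominated by $\mathrm{Bin}(m,p)$ in convex order. Hence
$$\mathbb E\,e^{\lambda(K-mp)}\le\exp\big(mp(e^\lambda-1-\lambda)\big).\tag{9}$$

*Proof of Proposition B.3(a).* The hypothesis implies $dp^2=O(1)$ and $\tau p\to0$. For $v=1$, we have $A=q+p$ and $D=p$, so
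$$-\log\Delta(t)=A^2+2qt+O(p^2|t|+p^4).$$
Since $|t|\le t+2q$, it follows that
$$\Delta(t)^{-d/2}\le\exp\big(2dp^2+\tau'(K-mp)+o(1)\big)$$
for a deterministic $\tau'=\tau(1+O(p))$. By (8) and (9),
$$1+\chi^2(Q^1\|P)\le\exp\big(2dp^2+mp(e^{\tau'}-1-\tau')+o(1)\big)\to e^s.\qquad∎$$

*Proof of Proposition B.3(b).* For a small constant $\eta\in(0,1-v)$, define
$$E_J=\big\{\|w_J\|^2\le(v+\eta)d,\ \ \log\ell_J\le d(I(v)+\eta)\big\}.$$
Under $Q_J$, both $\|w_J\|^2$ and $\log\ell_J$ are sums of $d$ i.i.d. terms of bounded variance. The means of these terms tend to $v$ and $I(v)$, respectively. Hence $Q_J(E_J)\to1$, and this probability does not depend on $J$.

Let $\tilde Q=\mathbb E_JQ_J(\cdot\mid E_J)$. It remains to bound the average of $\mathbb E_P[\ell_J\ell_{J'};E_J\cap E_{J'}]$ over $J$ and $J'$. We split at a constant $t_0\in(0,1/2]$.

*Small overlaps.* For $t\le1/2$, equation (8) and $p\sqrt d=O(1)$ give
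$$\Delta(t)^{-d/2}\le\exp\big(dA^2/2+C_0(\sqrt d\,|t|+dt^2)+o(1)\big),$$
where $C_0$ does not depend on $t_0$.

Let $V=\sqrt d\,|t|\,\mathbf 1\{t\le t_0\}$. Since $\mathbb Et^2=O(1/N)$ and $\tau\to0$, we have $V\to0$ in probability. If $t<0$, then $V\le q\sqrt d=O(1)$. For $0<r\le t_0$, the Chernoff bound from (9) and concavity of the logarithm give
$$\mathbb P(t\ge r)\le\exp\Big(-\frac{m(1-p)r}2\log\big(1+\tfrac rq\big)\Big)\le\exp\Big(-(1-o(1))\frac{\kappa\,d\,r^2}{2t_0}\Big).$$
Choose $t_0$ so that $\lim\kappa>8C_0t_0$. Then $e^{C_0(V+V^2)}$ is bounded in $L^2$, so its mean tends to one. Overlaps $t\le t_0$ therefore contribute at most
$$e^{dA^2/2}(1+o(1))\to e^{(1+v)^2\nu^2/2}.$$

*Large overlaps.* We first show that, for $v'\in(0,1)$ and $t\in[0,1]$,
$$P\big(\|w_J\|^2+\|w_{J'}\|^2\le2v'd\big)\le e^{-(2-t)dI(v')}.\tag{10}$$
Under $P$, the coordinates of $(w_J,w_{J'})$ form independent standard normal pairs with correlation $t$. For $\lambda\ge0$, the probability in (10) is thus at most
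$$e^{\lambda v'd}\big((1+\lambda)^2-\lambda^2t^2\big)^{-d/2}.$$
Take $h=1/v'-1$ and $\lambda=(2-t)h/2$. Since $(1+t)(2-t)\ge2$,
$$(1+\lambda)^2-\lambda^2t^2\ge1+(2-t)h+\tfrac12(2-t)(1-t)h^2\ge(1+h)^{2-t},$$
where the last step is Taylor's theorem. Substituting proves (10).

Applying (10) with $v'=v+\eta$ gives
$$\mathbb E_P[\ell_J\ell_{J'};E_J\cap E_{J'}]\le e^{d(tI(v)+\eta')},\qquad \eta'=2\eta+2\big(I(v)-I(v+\eta)\big).$$
Since $K\ge mt$, each value of $K$ has probability at most $2^mp^K\le2^me^{-t\kappa d}$. For some constant $c_1>0$, we eventually have $I(v)\le(1-c_1)\kappa$. Choose $\eta$ so that eventually $\eta'\le c_1t_0\kappa/2$. Overlaps $t>t_0$ then contribute at most
$$m\,2^m\exp\big(-\tfrac12c_1t_0\,m\log(1/p)\big)\to0.\qquad∎$$

*Proof of Proposition B.3(c).* We modify the law of $(u,w_J)$ twice, leaving the independent part $R-b_Jw_J^\top$ unchanged. Let $u$ and $\zeta$ be independent $\mathcal N(0,I_d)$ vectors. Define $Q_J'$ and $Q_J''$ by
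$$w_J=\zeta+\sqrt p\,u\qquad\text{and}\qquad w_J=\zeta+\sqrt{pd}\,\frac u{\|u\|},$$
respectively.

The $2\times2$ coordinate covariances of $Q_J$ and $Q'_J$ tend to $I_2$ and differ by $O(p)$. Hence $\mathrm{KL}(Q_J\|Q_J')=O(dp^2)\to0$. Also
$$\mathrm{KL}(Q'_J\|Q''_J)=\tfrac p2\,\mathbb E(\|u\|-\sqrt d)^2\le p\to0.$$

Now consider the following randomized map on $x\in\mathbb R^N$. Draw $u\sim\mathcal N(0,I_d)$ and $R_0\sim\rho$ independently, put $\hat u=u/\|u\|$, and output
$$\big(\Pi x\,\hat u^\top+R_0(I-\hat u\hat u^\top),\ u\big).$$
This map sends $\mathcal N(0,I_N)$ to $P$, and it sends $\mathcal N(a\mathbf 1_J,I_N)$ to $Q_J''$ for every $J$. The claim follows from data processing and Pinsker's inequality. ∎

## C Omitted Details in Section 4

*Proof of Corollary 4.1.* These are the standard calculations for sparse detection [7, 11], carried out for a fixed number of signals.

If $q\sqrt d\to\infty$, then $\varepsilon^+\to1$, in agreement with every claim. We may therefore assume $N\sim n\to\infty$. Put $h=\sqrt{2\log N}$. For $\xi\sim\mathcal N(0,1)$, define
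$$M=\mathbb E\big[L_a(\xi)^2;\ \xi\le h\big]=e^\tau\Phi(h-2a).$$

(a) If $\tau\le\frac14\log n$, both sides tend to zero by Theorem 1. Otherwise apply Theorem 2. The test $\max_ix_i>h$ has vanishing level and power at least $\Phi(a-h)$.

For the reverse bound, the likelihood ratio is at least $N^{-1}\sum_iL_a(x_i)\mathbf 1\{x_i\le h\}$. Under the null, this variable has mean $\Phi(h-a)$ and variance at most $M/N$. Since $M\le1+\int_0^he^{s^2/2}\,ds=o(N)$, we get $\mathrm{Sp}\le1-\Phi(h-a)+o(1)$.

(b) Here $a-h\to\infty$, so the same maximum test succeeds for every $m\ge1$.

(c) Write $\gamma=\gamma(c)$, and fix $\eta>0$. We have $\tau\sim c\log N$ and $\gamma\le(1-\sqrt{c/2})^2$.

First let $m\le N^{\gamma-\eta}$. The likelihood ratio is at least
$$\tilde\ell=\mathbb E_J\prod_{j\in J}L_a(x_j)\mathbf 1\{x_j\le h\}.$$
Its null mean is at least $1-me^{-(h-a)^2/2}\to1$. For $c\le1/2$, use $M\le e^\tau$. For $c>1/2$, use $M\le e^{h^2/2-(h-a)^2}$. In both cases $M\le N^{1-2\gamma+o(1)}$. By (9),
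$$\mathbb E\tilde\ell^2\le\mathbb E\max(M,1)^K\le e^{mpM}\to1,$$
so $\mathrm{Sp}\to0$.

Now let $m\ge N^{\gamma+\eta}$, and count the coordinates above $\min(2a,h)$. Under the null, and under each fixed $J$, the variance of this count is at most its mean. The null mean is $N^{(1-2c)_++o(1)}$. The alternative raises the mean by $mN^{-c/2+o(1)}$ if $c\le1/2$, and by $mN^{-\gamma+o(1)}$ otherwise. This increase diverges and dominates the square root of the null mean. Chebyshev's inequality gives $\mathrm{Sp}\to1$, and Theorem 2 completes the proof. ∎

*Proof of Corollary 4.2.* In all three parts, $\tau\le\frac14\log n$ for large $d$. By Theorem 1, it suffices to find where $\mu$ crosses $\mu_\delta$. Only $m=O(n/\sqrt d)$ need be considered, since $\mu^2\ge q^2d/2$.

(a) For such $m$, we have $\kappa=O(n\log d/d^{3/2})\to0$. Hence $\mu^2\sim\frac{m^2}n(e^\tau-1+\tau)$.

(b) If $m\sim\nu n/\sqrt d$ with $\nu>0$, then $\kappa\to\nu c/2$. With $v=\lim v_\kappa$,
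$$\mu\to\frac{(1+v)\nu}{\sqrt2}=\frac{(1+v)(v-1-\log v)}{\sqrt2\,c}.$$
The last numerator has derivative $2v-1-1/v-\log v\le2(v-1)<0$, and it decreases from $\infty$ to $0$ on $(0,1)$. The limit of $\mu$ is thus strictly increasing in $\nu$, and it equals $\mu_\delta$ exactly at the stated $v$.

(c) For $m\asymp n/\sqrt d$, we have $\kappa\to\infty$. Hence $\mu\sim q\sqrt{d/2}$, as in the unrestricted problem. ∎
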